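# Optimal Last-Iterate Rates for Proximal Dual Coordinate Ascent via Increasing Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proximal stochastic dual coordinate ascent (Prox-SDCA) for $n$ Lipschitz losses and a $\lambda$-strongly convex regularizer. Its classical $O(1/(\lambda T))$ guarantee holds for an averaged or randomly selected iterate. For the last iterate, the standard argument gives only $O(1/(\lambda\sqrt T))$. We show that the last iterate does not attain the classical rate in general: it can be worse by a power of $n$. Damping the updates by the best fixed amount reduces the loss to exactly $\Theta(\log n)$. Damping that *increases* over a single epoch removes the loss for every regularizer, and repeating this schedule gives the optimal rate at the end of every epoch, with no horizon to choose. The analysis transfers an idea from continual learning: each dual update is one gradient step on a smooth surrogate that changes over time.

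## 1 Introduction

Dual coordinate ascent is a standard way to train support vector machines and other regularized linear models. Shalev-Shwartz and Zhang [1, 2] analyzed its randomized form, first for the squared Euclidean regularizer and then for any strongly convex one. For smooth losses, their bounds cover the last iterate. For Lipschitz losses such as the hinge, they require averaging many iterates or drawing one at random.

The natural output, however, is the model that the solver currently holds. With an elastic-net regularizer, for example, this model is sparse, whereas an average can collect the supports of all its terms. Converting dual error into primal error costs a square root, a difficulty already stressed in [1]. To our knowledge, it has remained open whether the last iterate of Prox-SDCA has the rate of the average.

We answer this question with an idea of Levinstein et al. [3]. They view a regularized continual learning step as a gradient step on a time-varying surrogate. They then show that increasing regularization absorbs multiplicative errors between the surrogates. Dual coordinate ascent admits a similar reduction, although its surrogates are random, need not share a minimizer, and live in a non-Euclidean geometry.

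**Summary of contributions.**

- We reduce Prox-SDCA to stochastic mirror descent on smooth surrogates, and bound their drift multiplicatively.
- With a fixed step fraction $\eta$, we show that the last iterate loses a factor $n^{\Theta(\eta)}/\eta$ in the worst case. The original algorithm has $\eta=1$.
- We prove that one epoch of increasing damping gives the optimal rate, without logarithmic factors. This extends to randomized proximal coordinate descent on general convex problems.

**Table 1.** Worst-case expected primal error in units of $G^2/\lambda$, for $T$ large as specified in the theorems.

| Bound | Damping | Output | Source | Rate |
|---|---|---|---|---|
| Upper | None | Averaged or random | [1, 2] | $1/T$ |
| Upper | None | Last | Dual-to-primal conversion | $1/\sqrt T$ |
| Upper | None | Last | Theorem 1 | $n^{1/3}/T$ |
| Upper | Best fixed | Last | Corollary 1 | $(\log n)/T$ |
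| Upper | Increasing | Last | **Theorem 3** | $1/T$ |
| Lower | None | Last | Theorem 2 | $n^{1/40}/T$ |
| Lower | Any fixed | Last | Corollary 1 | $(\log n)/T$ |
| Lower | Any | Last or averaged | Proposition 1 | $1/T$ |

## 2 Setting: Prox-SDCA with damping

**Notation.** The Euclidean norm is $\|\cdot\|$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We write $\mathbb E_t$ for expectation given the first $t$ sampled indices.

For $n\ge2$, we minimize over a finite-dimensional space
$$P(w)=\frac1n\sum_{i=1}^n\phi_i(X_i^\top w)+\lambda g(w).$$
Each $\phi_i$ is convex and $G$-Lipschitz. The regularizer $g$ is closed, proper and $1$-strongly convex in some norm, whose dual norm satisfies $\|X_ib\|_*\le\|b\|$.

We use the negated and rescaled dual objective
$$\Phi(a)=f(a)+\psi(a),\qquad f(a)=g^*\Big(\sum_iX_ia_i\Big),\qquad \psi(a)=\sum_i\psi_i(a_i),$$
where $\psi_i(b)=\phi_i^*(-\lambda nb)/(\lambda n)$. The function $f$ is convex and $1$-smooth in each block $a_i$. The domain of $\psi_i$ lies in the ball of radius $G/(\lambda n)$. Hence $\Phi$ has a minimizer $a^\star$, and its domain has diameter at most
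$$D=\frac{2G}{\lambda\sqrt n}.$$

> **Scheme 1: Damped Prox-SDCA**
>
> **Input:** $a_0\in\operatorname{dom}\Phi$ and step fractions $\eta_t\in(0,1]$.
>
> Maintain $v_t=\sum_iX_ia_{t,i}$ and $w_t=\nabla g^*(v_t)$. For $t=0,\dots,T-1$:
> 1. Draw $i$ uniformly from $[n]$, independently of the past.
> 2. Compute $p=\arg\min_b\{\psi_i(b)+\langle X_i^\top w_t,b\rangle+\frac12\|b-a_{t,i}\|^2\}$.
> 3. Set $a_{t+1,i}=(1-\eta_t)a_{t,i}+\eta_tp$, and keep the other blocks.
>
> **Output:** $w_T$.

**Remark (The original algorithm).** If $\eta_t\equiv1$ and $\|X_ib\|_*=\|b\|$, this is Option I of [2]. The normalization loses no generality for scalar losses in any norm, or for vector losses in the Euclidean norm, because the scale of $X_i$ can be moved into $\phi_i$.

**Definition (Duality gap).** Let $\mathrm{Gap}_t=P(w_t)+\lambda\Phi(a_t)$. By weak duality, $\mathrm{Gap}_t\ge P(w_t)-\min P$.

As in [1, 2], the rates apply after a logarithmic number of epochs. We set
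$$\epsilon_0=\lambda\big(\Phi(a_0)-\Phi(a^\star)\big),\qquad \Lambda=\max\{1,\ln(\lambda n\epsilon_0/G^2)\},\qquad \gamma_t=\eta_t/n .$$

## 3 Prox-SDCA reduces to mirror descent on drifting surrogates

For $a\in\operatorname{dom}\Phi$, define
$$q_i(z_i;a_i)=\max_b\Big\{\psi_i(a_i)-\psi_i(b)+\langle z_i,a_i-b\rangle-\tfrac12\|a_i-b\|^2\Big\},$$
and let $Q(z;a)=\sum_iq_i(z_i;a_i)$. Along a run, write
$$z_t=\nabla f(a_t)=(X_i^\top w_t)_{i\le n},\qquad Q_t=Q(z_t;a_t),\qquad \bar Q_t=\mathbb EQ_t,\qquad d_t=\nabla_zQ(z_t;a_t).$$

**Reduction 1 (Prox-SDCA ⇒ mirror descent).** If index $i$ is drawn at time $t$, then $a_{t+1,i}=a_{t,i}-\eta_td_{t,i}$. Consequently,
$$v_{t+1}=v_t-\eta_t\nabla\ell_i^{(t)}(w_t),\qquad\text{where }\ \ell_i^{(t)}(w)=q_i(X_i^\top w;a_{t,i}).$$

Thus $w_{t+1}$ minimizes a linearized surrogate plus $1/\eta_t$ times the Bregman distance to $w_t$. The damping strength $1/\eta_t$ plays the role of the regularization strength in [3].

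**Lemma 1 (Properties of the surrogates).**

1. $Q(\cdot\,;a)$ is convex and $1$-smooth, and $\frac12\|\nabla_zQ(z;a)\|^2\le Q(z;a)$.
2. $\mathbb E_t\Phi(a_{t+1})\le\Phi(a_t)-\gamma_tQ_t$.
3. $\mathrm{Gap}_t\le\lambda\big(Q_t+D\sqrt{2Q_t}\big)$.
4. For $s\le t$, we have $\mathbb E\,Q(z_s;a_t)\le\big(1+\sum_{u=s}^{t-1}\gamma_u\big)\bar Q_s$.

In [3], every surrogate is compared with one fixed loss. Part 4 replaces that comparison. It says that a recent iterate is, in expectation, almost as good for the current surrogate as it was for its own.

## 4 Last-iterate rates for Lipschitz losses

**A baseline lower bound.** No choice of damping improves on the rate $G^2/(\lambda T)$, with or without averaging. This is the sense in which we call that rate optimal.

**Proposition 1.** For every $n$, $T$ and schedule, there is a one-dimensional elastic-net instance on which Scheme 1, started at $a_0=0$, has $w_0=\dots=w_T$ and
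$$P(w_T)-\min P\ge\frac{G^2}{2\lambda\,(1+2\sum_{t<T}\eta_t)}.$$

### 4.1 Near-optimal rates via fixed damping

**Theorem 1 (Upper bound for fixed damping).** Let $\eta_t\equiv\eta$. Put $\kappa=\eta/2$ if $\eta<1$, and $\kappa=1/3$ if $\eta=1$. If $\eta T\ge n\max\{2\Lambda,n^\kappa\}$, then
$$\mathbb E\,\mathrm{Gap}_T\lesssim\frac{n^\kappa}{\eta}\cdot\frac{G^2}{\lambda T}.$$

Some power of $n$ is unavoidable.

**Theorem 2 (Lower bound for fixed damping).** Let $T\ge n^{4/3}$ and $\eta_t\equiv\eta\in[1/T,1]$. There is an instance, with isometric $X_i$ and with $g$ being $1$-strongly convex in the Euclidean norm, on which Scheme 1 started at $a_0=0$ satisfies
$$\mathbb EP(w_T)-\min P\gtrsim\frac{n^{\eta/40}}{\eta}\cdot\frac{G^2}{\lambda T}.$$
If $\eta T\ge n$, the instance has $\Lambda=1$.

Taking $\eta=1$ and $T=\lceil n^{4/3}\rceil$ shows that the last iterate of the original algorithm misses the averaged rate by a power of $T$.

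**Corollary 1 (The best fixed damping).** Let $n\ge3$ and $T\ge\max\{n^{4/3},2\Lambda n\ln n\}$. The smallest worst-case error achievable with a fixed $\eta$ is $\Theta\big(G^2\ln n/(\lambda T)\big)$, and $\eta=1/\ln n$ attains it.

### 4.2 Optimal rates via increasing damping

**Theorem 3 (Optimal last-iterate rate).** Suppose that $T\ge4\Lambda n$, that $\sum_{t<T}\eta_t\ge T/2$, and that the last $n$ steps use
$$\eta_t=\frac{T+1-t}{n+1},\qquad T-n\le t<T.\tag{1}$$
Then
$$\mathbb E\,\mathrm{Gap}_T\lesssim\frac{G^2}{\lambda T}.$$

Two schedules illustrate the theorem. One can run the original algorithm and finish with one epoch of (1). Alternatively, one can use pattern (1) in every epoch. The bound then holds at every multiple of $n$ past the burn-in, and the schedule depends on $n$ alone.

**Proof technique: Two time scales.** For the analysis, append a virtual step at time $T$, with a fraction $\eta_T$ of our choice. Define the remaining step mass and the remaining progress by
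$$\Gamma_t=\sum_{u=t}^T\gamma_u,\qquad y_t=\mathbb E\big[\Phi(a_t)-\Phi(a_{T+1})\big].$$
By Lemma 1, $y_t$ is nonnegative and nonincreasing.

Within the last epoch, the surrogates drift little and the approach of [3] applies.

**Lemma 2 (Last-iterate bound for drifting surrogates).** If $\Gamma_s\le1$ and $\eta_s\ge\dots\ge\eta_T$, then
$$\gamma_T\bar Q_T\le\exp\Big(1-\sum_{t=s}^{T-1}\frac{(1-\eta_t)\gamma_t}{\Gamma_t}\Big)\,y_s .$$

The cost of the noise is $\sum_t\eta_t\gamma_t/\Gamma_t$. This is about $\eta\ln n$ under fixed damping, and at most $2$ under (1).

Across epochs, we prove that the expected dual objective is approximately convex as a function of time. It follows that the last epoch makes little progress, whatever the schedule.

**Lemma 3 (Late progress).** Let $V_r=\mathbb E\big[\Phi(a_r)-\Phi(a^\star)+\frac12\|a_r-a^\star\|^2\big]$. If $r\le s\le T$ and $\Gamma_s\le1$, then
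$$y_s\le\frac{16\,V_r}{(2+\Gamma_r)^2}.$$

### 4.3 Extension to proximal coordinate descent

Lemmas 2 and 3 use neither duality nor boundedness of the domain. Let $f$ be any differentiable convex function that is $1$-smooth in each block. Let $\psi$ be closed, proper, convex and separable, and suppose that $f+\psi$ has a minimizer. Run Scheme 1 with $\nabla_if(a_t)$ in place of $X_i^\top w_t$.

**Corollary 2.** For $T\ge n$ and any schedule satisfying (1) and $\sum_{t<T}\eta_t\ge T/2$,
$$\mathbb E\,\big\|a_T-\operatorname{prox}_\psi\big(a_T-\nabla f(a_T)\big)\big\|^2\lesssim\frac{n^2V_0}{T^2}.$$

This covers the Lasso and $\ell_1$-regularized logistic regression. For $\psi=0$, the left side is $\mathbb E\|\nabla f(a_T)\|^2$.

## 5 Related work

**Dual coordinate methods.** The closest results are [1, 2]. Related duality-gap guarantees for nonsmooth losses [4, 5] also concern averaged or selected iterates. The square-root conversion for support vector machines is due to Hush et al. [6]. Error-bound analyses give linear convergence of the last iterate, but with data-dependent constants that can be arbitrarily poor (see [1, 7]).

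**Last iterates of gradient methods.** Comparing a run with its own past iterates goes back to Shamir and Zhang [8]. Schedules that remove logarithmic losses appear in [9, 10], and for mirror descent in [11]. Lemma 2 adapts the time-varying analysis of [3]. The use of smoothness with Young's inequality in Appendix C follows [12].

Schliserman and Koren [13] recently showed that constant-step Euclidean SGD loses only logarithmic factors under interpolation. Their proof couples trajectories through nonexpansive updates. Theorem 2 shows that no such guarantee holds for Prox-SDCA with general regularizers.

**Other tools.** The quantity $Q_t$ is the gap to the forward-backward envelope [14]. The potential in Lemma 3 is standard for coordinate descent [15]. Convexity of optimization curves was studied for gradient descent in [16]. Our lower bound uses smooth convex interpolation [17].

## 6 Discussion

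For Lipschitz losses, the last iterate of Prox-SDCA can be polynomially worse than the average, and no fixed damping fully repairs it. One epoch of increasing damping does.

**Horizon-free schedules.** For subgradient methods, horizon-free step sizes must lose a logarithmic factor at some iterates [18]. Our periodic schedule uses the finite-sum structure and promises the optimal rate only at the ends of epochs.

**Limitations and future work.** For the undamped algorithm, we place the exponent of $n$ between $1/40$ and $1/3$ but do not determine it. The lower bound is asymptotic. It uses vector-valued predictions and a purpose-built regularizer, so it makes no claim about any particular familiar regularizer. Our guarantees hold in expectation under sampling with replacement, and we have not optimized constants. Accelerated methods lie outside Scheme 1 and can be faster when $T\gg n$.

## A Proofs of the lower bounds

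### A.1 Proof of Proposition 1

Let $S=\sum_{t<T}\eta_t$ and $\tau=G/(\lambda(1+2S))$. Take
$$X_i=1,\qquad \phi_i(z)=G|z-\tau|,\qquad g(w)=\tfrac12w^2+S\tau|w|.$$
Then $\psi_i(b)=-\tau b$ for $|b|\le G/(\lambda n)$, and $\nabla g^*(v)=0$ for $|v|\le S\tau$.

While $w_t=0$, a step increases $v_t$ by an amount in $[0,\eta_t\tau]$. By induction, $w_t=0$ for all $t\le T$. Finally,
$$P(0)-P(\tau)=G\tau-\lambda\tau^2(\tfrac12+S)=G\tau/2 .$$
For later use, $\epsilon_0\le\mathrm{Gap}_0=G\tau$. ∎

### A.2 Proof of Theorem 2

If $n^{\eta/40}<256$, the instance of Proposition 1 suffices. Otherwise $n\ge2^{320}$, $\eta\ge1/\ln n$ and $\eta T\ge n$, which we assume from now on.

We use the following theorem [17]. Consider finitely many triples $(v_k,w_k,F_k)$. There is a convex $F$ with $1$-Lipschitz gradient, $F(v_k)=F_k$ and $\nabla F(v_k)=w_k$ if and only if every ordered pair satisfies
$$M(k,k'):=F_{k'}-F_k-\langle w_k,v_{k'}-v_k\rangle-\tfrac12\|w_{k'}-w_k\|^2\ge0 .$$
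We prescribe the typical trajectories in this way and take $g=F^*$, which is $1$-strongly convex. The model stays constant for $T-m$ steps, and its residuals grow during the last $m$ steps.

**Step 1: The losses.** Set
$$m=\lfloor\sqrt n/2\rfloor,\qquad T_0=T-m,\qquad C=\frac G{\lambda n},\qquad \sigma=\frac{Cn}{14\eta T},\qquad \Delta=\frac{\eta\sigma}2 .$$
Let $\mathcal U=\mathbb R^{m+1}$, and work in $\mathbb R\times\mathcal U\times\mathcal U^n$. For $(x,u)\in\mathbb R\times\mathcal U$, define the isometry
$$X_i(x,u)=\big(x,\ u/\sqrt2,\ e_i\otimes u/\sqrt2\big),$$
where $e_i\otimes u$ places $u$ in slot $i$. Take $\phi_i=G\|\cdot\|$. Then $\psi_i$ is the indicator of the ball of radius $C$, so
$$a_{t+1,i}=a_{t,i}-\eta X_i^\top w_t\quad\text{whenever}\quad\|a_{t,i}-X_i^\top w_t\|\le C.\tag{2}$$

**Step 2: The residuals.** Let $\beta=\eta/10$ and $L=\lceil24/\eta\rceil$. For $1\le l\le m+1$, put
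$$R_l=\frac{\sigma^2}{1024}\Big(\frac{m+L}{m+L+1-l}\Big)^\beta,\qquad \vartheta_l=\min\Big\{1,\eta^2+\frac{2(l-1)}m\Big\},\qquad A_l=\vartheta_lR_l .$$
The sequence $A_l$ increases, and $A_1=\Delta^2/256$. Since $m\ge480/\eta^4$,
$$\frac{A_{l+1}}{A_l}\le\Big(1+\frac2{m\eta^2}\Big)\Big(1+\frac\beta L\Big)\le1+\frac{\eta^2}{80}.$$

For $0\le t\le t'\le m$, write $h=t'-t$ and $\Sigma=\sum_{l=t+1}^{t'}A_l$. We claim that
$$A_{t'+1}-A_{t+1}\le\frac{\eta^2}{80}\Sigma,\qquad \Sigma-hA_{t+1}\le\beta\Sigma+\frac{\sigma^2h^2}{256m}.\tag{3}$$
The first inequality follows by summing the ratio bound.

For the second, note that the mean of $j^{-\beta}$ over $1\le j\le J$ is at most $J^{-\beta}/(1-\beta)$. Discarding the smallest indices only lowers this mean. Hence $(1-\beta)\sum_{l=t+1}^{t'}R_l\le hR_{t+1}$. Now write
$$\Sigma-hA_{t+1}=\vartheta_{t+1}\sum_{l=t+1}^{t'}(R_l-R_{t+1})+\sum_{l=t+1}^{t'}(\vartheta_l-\vartheta_{t+1})R_l .$$
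The first term is at most $\beta\Sigma$. The second vanishes if $t\ge m/2$. Otherwise it is at most $\frac{2h}m\cdot\frac{2^\beta hR_1}{1-\beta}\le4h^2R_1/m$. This proves (3).

With $A_0=0$, define $u_l=\sum_{j\le l}\sqrt{A_j-A_{j-1}}\,e_j\in\mathcal U$. Then
$$\langle u_l,u_{l'}\rangle=A_{\min(l,l')},\qquad\|u_l-u_{l'}\|^2=|A_l-A_{l'}|,\tag{4}$$
including for $u_0=0$.

**Step 3: The states.** The first coordinate acts as a clock. Let
$$\mu=\frac1{2\eta m}\le\frac12,\qquad H(x)=-(\sigma-\Delta)x+\frac\mu2x^2,\qquad x_0=0,\qquad x_{t+1}=x_t-\eta H'(x_t).$$
For $t\le m$, we have $-H'(x_t)=(\sigma-\Delta)(1-\frac1{2m})^t\in[\sigma/4,\sigma]$.

There is one *waiting state* for each $x\in\{-\eta\sigma j:1\le j\le T_0\}$:
$$v=(\eta\sigma T_0+x,\,0,\,0),\qquad w=(-\sigma,\,0,\,0),\qquad F=-\sigma x-\Delta^2 .$$

There is one *active state* of level $t\in\{0,\dots,m\}$ for each sequence of distinct indices $i_1,\dots,i_t$. With $\xi=\sum_{l\le t}e_{i_l}\otimes u_l$, it is
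$$v=\Big(\eta\sigma T_0+x_t,\ \frac\eta{\sqrt2}\sum_{l\le t}u_l,\ \frac\eta{\sqrt2}\xi\Big),\qquad w=\Big(H'(x_t),\ -\sqrt2\,u_{t+1},\ \frac\eta{2\sqrt2}\xi\Big),$$
$$F=H(x_t)-\eta\Big(1-\frac\eta{20}\Big)\sum_{l\le t}A_l+\frac{\eta^2}8\|\xi\|^2 .$$
We call the active state of level $0$ the *root*.

**Step 4: Interpolation.** Split $M=M_1+M_2+M_3$ according to the three factors of the space and the three terms of $F$. For a waiting state, all of $F$ belongs to the first factor. Two waiting states have $M=0$.

*Two active states.* Let $k,k'$ have levels $t,t'$. Put $h=|t'-t|$ and $\Sigma=\big|\sum_{l\le t'}A_l-\sum_{l\le t}A_l\big|$. First,
$$M_1=\frac{\mu(1-\mu)}2(x_{t'}-x_t)^2\ge\frac{\eta\sigma^2h^2}{128m}.$$
Applying (4) in each slot, and then the triangle inequality, gives
$$M_3=\frac{\eta^2}{16}\|\xi'-\xi\|^2\ge\frac{\eta^2}{16}\Sigma .$$
If $t'\ge t$, then (3) and (4) give
$$M_2=-\eta\Big(1-\frac\eta{20}\Big)\Sigma+\eta hA_{t+1}-(A_{t'+1}-A_{t+1})\ge-\frac{\eta^2}{16}\Sigma-\frac{\eta\sigma^2h^2}{256m}.$$
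If $t'<t$, they give
$$M_2=\eta\Big(1-\frac\eta{20}\Big)\Sigma-\eta\Sigma-(A_{t+1}-A_{t'+1})\ge-\frac{\eta^2}{16}\Sigma .$$
In both cases $M\ge0$.

*Waiting $k$, active $k'$ of level $t'$.* Compare with the pair $(\text{root},k')$. The term $M_3$ is unchanged, and $M_2$ falls by $(1+\eta t')A_1$. The term $M_1$ rises by
$$\tfrac12\Delta^2+(1-\mu)\Delta x_{t'}\ge\tfrac12\Delta^2+\tfrac14\Delta^2t'.$$
Since $A_1=\Delta^2/256$, we get $M\ge0$.

*Active $k$ of level $t$, waiting $k'$ with clock $x\le-2\Delta$.* Compare with $(k,\text{root})$. Again $M_3$ is unchanged, and $M_2$ falls by $A_1$. The term $M_1$ rises by
$$-(\Delta+\mu x_t)x-\tfrac32\Delta^2-\Delta\mu x_t\ge\tfrac12\Delta^2 .$$
So $M\ge0$ here too, and the interpolant $F$ exists.

**Step 5: The run.** From $\sqrt n/4\le m\le\sqrt n/2$ and $L\le25/\eta$,
$$\frac\sigma{64}n^{\eta/40}\le\sqrt{A_{m+1}}\le\frac\sigma{32}n^{\eta/40}\le\frac C2 .$$

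Consider the event that the last $m$ indices are distinct and that no index is drawn more than $6T/n$ times. By a union bound and the Chernoff bound, it fails with probability at most $m^2/(2n)+n2^{-6T/n}\le1/4$.

On this event, induction shows that the run visits the waiting states in order and then the active states given by its last $m$ indices. We only need to check the condition in (2) at each step. The first component of $a_{t,i}-X_i^\top w_t$ has size at most $6\eta\sigma T/n+\sigma\le C/2$. The second is either $0$ or some $u_l$, so its norm is also at most $C/2$.

The point $w_0=\nabla g^*(0)$ minimizes $g$, and all its losses equal $G\sigma$. At $w_T$, the $n-m\ge n/2$ examples not drawn in the last $m$ steps have loss at least $G\sqrt{A_{m+1}}$. Therefore
$$P(w_T)-P(w_0)\ge G\sigma\Big(\frac{n^{\eta/40}}{128}-1\Big)\ge\frac{n^{\eta/40}}{256}\cdot\frac{G^2}{14\eta\lambda T}.$$
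Since $P(w_T)\ge\min P$ always, the bound in expectation follows. Finally, $\epsilon_0\le\mathrm{Gap}_0=G\sigma$ gives $\Lambda=1$. ∎

## B Proofs of the reduction and its properties

**Proof of Reduction 1.** The maximizer defining $Q(z;a)$ is $p=\operatorname{prox}_\psi(a-z)$, so $\nabla_zQ(z;a)=a-p$. At $(z_t,a_t)$, block $i$ of $p$ is the point computed by Scheme 1. The formula for $v_{t+1}$ follows by the chain rule. ∎

**Proof of Lemma 1.** Write $d=a-p$. Optimality of $p$ gives $d-z\in\partial\psi(p)$. Also, $Q(z;a)=\psi(a)-\psi(p)+\langle z,d\rangle-\frac12\|d\|^2$. The subgradient inequality at $p$ therefore gives, for every $b$,
$$\psi(a)-\psi(b)+\langle z,a-b\rangle\le Q(z;a)-\tfrac12\|d\|^2+\langle d,a-b\rangle.\tag{5}$$
Together with convexity of $f$, this yields
$$\Phi(a_t)-\Phi(b)\le Q_t-\tfrac12\|d_t\|^2+\langle d_t,a_t-b\rangle.\tag{6}$$

*Part 1.* The function $Q(\cdot\,;a)$ is a maximum of affine functions. Its gradient is $1$-Lipschitz because proximal maps are nonexpansive. The last claim is (5) with $b=a$.

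*Part 2.* Suppose that $i$ is drawn, and omit the time index. Block smoothness of $f$ and convexity of $\psi_i$ bound the change in $\Phi$ by
$$-\eta\langle z_i,d_i\rangle+\frac{\eta^2}2\|d_i\|^2-\eta\big(\psi_i(a_i)-\psi_i(p_i)\big)\le-\eta\,q_i(z_i;a_i).$$
Now average over $i$.

*Part 3.* Fenchel's equality gives $g(w_t)+g^*(v_t)=\langle z_t,a_t\rangle$. Biconjugation gives
$$\frac1{\lambda n}\sum_i\phi_i(z_{t,i})=\max_b\{-\langle z_t,b\rangle-\psi(b)\}.$$
Hence $\mathrm{Gap}_t/\lambda$ is the maximum over $b\in\operatorname{dom}\Phi$ of the left side of (5) at $(z_t,a_t)$. This is at most $Q_t+D\|d_t\|$, and Part 1 finishes the proof.

*Part 4.* Insert (5), taken at $(z_s,a_s)$, into the definition of $Q(z_s;a_t)$. Using $\langle d_s,a_t-b\rangle-\frac12\|a_t-b\|^2\le\frac12\|d_s\|^2$ and then convexity of $f$,
$$\begin{aligned}Q(z_s;a_t)&\le Q_s+\psi(a_t)-\psi(a_s)+\langle z_s,a_t-a_s\rangle+\langle d_s,a_s-a_t\rangle\\&\le Q_s+\Phi(a_t)-\Phi(a_s)+\langle d_s,a_s-a_t\rangle .\end{aligned}$$
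Since $\mathbb E_u[a_u-a_{u+1}]=\gamma_ud_u$, Part 2 gives
$$\mathbb E\,Q(z_s;a_t)\le\bar Q_s+\sum_{u=s}^{t-1}\gamma_u\,\mathbb E\big[\langle d_s,d_u\rangle-Q_u\big].$$
By Part 1, $\langle d_s,d_u\rangle\le Q_s+Q_u$. ∎

## C Proofs for the two time scales

### C.1 Proof of Lemma 2

We first prove a slightly more general inequality. Fix $s\le T$ and deterministic numbers $c_t\ge1$ such that $\theta_t:=\eta_t-1+1/c_t\ge0$. Then
$$\sum_{t=s}^T\gamma_t(1-\theta_t)\bar Q_t\le(1+\Gamma_s)\,\bar Q_s\sum_{t=s}^T\gamma_tc_t.\tag{7}$$

To see this, let $B_t=f(a_t)-f(a_s)-\langle z_s,a_t-a_s\rangle$. We have $B_s=0$ and $B_t\ge0$. By block smoothness,
$$\mathbb E_tB_{t+1}\le B_t-\gamma_t\Big(\langle d_t,z_t-z_s\rangle-\frac{\eta_t}2\|d_t\|^2\Big).$$
Put $\tilde Q=Q(z_s;a_t)$ and $\tilde d=\nabla_zQ(z_s;a_t)$. Since $Q(\cdot\,;a_t)$ is convex and $1$-smooth,
$$\langle d_t,z_t-z_s\rangle\ge Q_t-\tilde Q+\tfrac12\|d_t-\tilde d\|^2 .$$
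Young's inequality gives $\|d_t-\tilde d\|^2\ge(1-1/c_t)\|d_t\|^2-(c_t-1)\|\tilde d\|^2$. By Lemma 1(1), we conclude that
$$\mathbb E_tB_{t+1}\le B_t-\gamma_t\big((1-\theta_t)Q_t-c_t\tilde Q\big).$$
Summing over $t$ and applying Lemma 1(4) proves (7).

Now let $S_t=\sum_{u=t}^T\gamma_u\bar Q_u$. Apply (7) from time $t$ with all $c_u=1$. Because the step fractions do not increase,
$$(1-\eta_t)S_t\le\Gamma_t(1+\Gamma_t)\bar Q_t .$$
Using $\frac1{\Gamma(1+\Gamma)}\ge\frac1\Gamma-1$, we obtain
$$S_{t+1}=S_t-\gamma_t\bar Q_t\le S_t\exp\Big(\gamma_t-\frac{(1-\eta_t)\gamma_t}{\Gamma_t}\Big).$$
Multiply these bounds over $s\le t<T$. The lemma follows because $S_T=\gamma_T\bar Q_T$, $\Gamma_s\le1$, and $S_s\le y_s$ by Lemma 1(2). ∎

### C.2 Proof of Lemma 3

Let $b\in\operatorname{dom}\Phi$ be determined by the first $t$ draws. For $u\ge t$,
$$\mathbb E_u\tfrac12\|a_{u+1}-b\|^2=\tfrac12\|a_u-b\|^2-\gamma_u\langle d_u,a_u-b\rangle+\frac{\gamma_u\eta_u}2\|d_u\|^2 .$$
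By (6) and $\eta_u\le1$, the last two terms sum to at most $\gamma_u\big(Q_u-\Phi(a_u)+\Phi(b)\big)$. Sum over $u$ and use $\sum_{u=t}^T\gamma_u\bar Q_u\le y_t$:
$$\sum_{u=t}^T\gamma_u\,\mathbb E[\Phi(a_u)-\Phi(b)]+\tfrac12\mathbb E\|a_{T+1}-b\|^2\le y_t+\tfrac12\mathbb E\|a_t-b\|^2.\tag{8}$$

Let $Y_t=\sum_{u=t}^T\gamma_uy_u$ and $W_t=\frac12\mathbb E\|a_{T+1}-a_t\|^2$. We apply (8) with three comparators.

- The choice $b=a_t$ gives $Y_t+W_t\le(1+\Gamma_t)y_t$.
- The choice $b=\mathbb E_ta_{T+1}$ gives $Y_t\le y_t+W_t$, by Jensen's inequality for $\Phi$ and for the squared norm.
- The choice $b=a^\star$ gives $Y_t\le V_t$.

Adding the first two inequalities cancels $W_t$:
$$2Y_t\le(2+\Gamma_t)\,y_t .$$
This is an approximate form of the trapezoid bound for a convex curve. It implies
$$Y_{t+1}=Y_t-\gamma_ty_t\le Y_t\Big(1-\frac{2\gamma_t}{2+\Gamma_t}\Big)\le Y_t\Big(\frac{2+\Gamma_{t+1}}{2+\Gamma_t}\Big)^2 .$$
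So $Y_t/(2+\Gamma_t)^2$ is nonincreasing in $t$.

If $\Gamma_r<2$, the lemma follows from $y_s\le y_r\le V_r$. Otherwise, let $t$ be the last index with $\Gamma_t\ge2$. Then $r\le t<s$ and $\Gamma_t\le3$. Monotonicity of $y$ gives $Y_t\ge(\Gamma_t-\Gamma_s)y_s\ge(\Gamma_t-1)y_s$. Hence
$$y_s\le\frac{(2+\Gamma_t)^2}{\Gamma_t-1}\cdot\frac{Y_r}{(2+\Gamma_r)^2}\le\frac{16V_r}{(2+\Gamma_r)^2}.\qquad∎$$

### C.3 From progress to the duality gap

**Lemma 4.** Suppose that $\Gamma_0\ge2\Lambda$, and that $\bar Q_T\le Ky_s$ for some $s\le T$ with $\Gamma_s\le1$. Then
$$\mathbb E\,\mathrm{Gap}_T\le\frac{4G^2}{\lambda n\Gamma_0}\Big(\frac{80K}{\Gamma_0}+\sqrt{160K}\Big).$$

**Proof.** Let $e_t=\mathbb E\Phi(a_t)-\Phi(a^\star)$. Inequality (6) gives $e_t\le\bar Q_t+D^2/2$. By Lemma 1(2),
$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_tD^2/2 .$$
Let $r$ be the first index with $\Gamma_r\le\Gamma_0/2$. Then $r\le s$, $\sum_{t<r}\gamma_t\ge\Lambda$, and $2+\Gamma_r\ge\Gamma_0/2$. It follows that
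$$e_r\le\exp(-\Lambda)\,\epsilon_0/\lambda+D^2/2\le3D^2/4,\qquad V_r\le5D^2/4 .$$
Lemma 3 now gives $\bar Q_T\le80KD^2/\Gamma_0^2$. Conclude with Lemma 1(3), Jensen's inequality, and $\lambda D^2=4G^2/(\lambda n)$. ∎

## D Proofs for fixed damping

**Proof of Theorem 1.** Take $\eta_T=\eta$, so that $\Gamma_0\ge\eta T/n\ge\max\{2\Lambda,n^\kappa\}$. By Lemma 4, it suffices to find $s$ with $\Gamma_s\le1$ and $\bar Q_T\le10n^{2\kappa}y_s$.

*The case $\eta<1$.* Let $\gamma=\eta/n$, $N=\lfloor1/\gamma\rfloor$ and $s=T+1-N$. The sum in Lemma 2 equals
$$(1-\eta)\sum_{j=2}^N\frac1j\ge(1-\eta)\ln\frac1{2\gamma}.$$
Thus $\bar Q_T\le2e\,\gamma^{-\eta}y_s\le8n^\eta y_s$, where we used $\eta^{-\eta}\le e^{1/e}$.

*The case $\eta=1$.* Let $s=T+1-n$. For $1\le k\le n$, define
$$\rho_k=\min_{1\le j\le k}\sqrt{\bar Q_{T+1-j}},\qquad U_k=\sum_{j\le k}\rho_j,\qquad Z_k=\sum_{j\le k}\rho_j^2 .$$
If $\rho_n=0$, apply (7) with $c_t=2$ from a time at which $\bar Q$ vanishes. This gives $\bar Q_T=0$. So assume $\rho_n>0$. We claim that
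$$Z_k\le(2+k/n)\,\rho_kU_k.\tag{9}$$
If $\rho_k^2=\bar Q_{T+1-k}$, apply (7) from time $T+1-k$ with $c_{T+1-j}=\rho_j/\rho_k$. This gives
$$\sum_{j\le k}\Big(1-\frac{\rho_k}{\rho_j}\Big)\rho_j^2\le\Big(1+\frac kn\Big)\rho_kU_k,$$
which is (9). Otherwise $\rho_k=\rho_{k-1}$, and (9) follows from the case $k-1$.

For $k\ge2$, let $x=\rho_k/U_k\le1/k$. By (9),
$$\ln\frac{Z_{k-1}}{Z_k}\le-\frac x{2+k/n}\le-\frac x2+\frac1{4n}.$$
Also, $\ln(U_k/U_{k-1})=-\ln(1-x)\le x+1/k^2$. Therefore
$$\frac{Z_{k-1}^2}{U_{k-1}}\le\exp\Big(\frac1{2n}+\frac1{k^2}\Big)\frac{Z_k^2}{U_k}.$$
Multiply over $2\le k\le n$. Then use (9), $\rho_n^2\le Z_n/n$ and $U_n\le\sqrt{nZ_n}$:
$$\rho_1^3\le3.2\,\frac{Z_n^2}{U_n}\le29\,\rho_n^2U_n\le29\,\frac{Z_n^{3/2}}{\sqrt n}.$$
Since $Z_n/n\le y_s$ by Lemma 1(2), we get $\bar Q_T=\rho_1^2\le10n^{2/3}y_s$. ∎

**Proof of Corollary 1.** For $\eta=1/\ln n$, we have $n^{\eta/2}=\sqrt e\le2\Lambda$, so Theorem 1 gives the upper bound. For $\eta\ge1/T$, the lower bound follows from Theorem 2 and $n^{\eta/40}/\eta\ge(\ln n)/40$. For $\eta<1/T$, Proposition 1 gives an error of at least $G^2/(6\lambda)$. ∎

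## E Proofs for increasing damping

**Proof of Theorem 3.** Let $N=n+1$ and $s=T-n$, and choose $\eta_T=1/N$. For $t=T+1-j$ with $1\le j\le N$,
$$\eta_t=\frac jN,\qquad\gamma_t=\frac j{nN},\qquad\Gamma_t=\frac{j(j+1)}{2nN}.$$
In particular, $\Gamma_s=(n+2)/(2n)\le1$. The sum in Lemma 2 equals
$$\sum_{j=2}^N\Big(1-\frac jN\Big)\frac2{j+1}\ge2\ln\frac{N+2}3-2 .$$
Hence
$$\bar Q_T\le\frac{9e^3\,nN}{(N+2)^2}\,y_s\le181\,y_s.\tag{10}$$
The assumptions give $\Gamma_0\ge T/(2n)\ge2\Lambda\ge2$. Lemma 4 with $K=181$ completes the proof. ∎

**Proof of Corollary 2.** The vector in the statement is $d_T$. Lemma 1(1), inequality (10), and Lemma 3 with $r=0$ give
$$\mathbb E\|d_T\|^2\le2\bar Q_T\le362\,y_{T-n}\lesssim\frac{V_0}{\Gamma_0^2}\le\frac{4n^2V_0}{T^2}.\qquad∎$$
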